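# Parameter Estimation in Factor Augmented Regression with Unknown Accounting Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

Macroeconomic panels list totals next to their components. The resulting identities make the idiosyncratic covariance singular or nearly singular. This case is excluded from the theory of factor augmented regression, and the LASSO can be inconsistent in it. We give a polynomial-time estimator for panels with *unknown nested identities*. Each series is a component of at most one identity, and the discrepancies and bottom-level series have a correlation matrix with bounded condition number. The number, length, depth, coefficients and accuracy of the identities are arbitrary.

Suppose that the $d\ge n$ covariates are Gaussian, that a fixed number of pervasive factors is compatible with the identities, and that the direct factor effect is bounded. Suppose also that the $s$ nonzero coefficients are polynomially bounded. Then the squared prediction error is $O(\sigma^2 s\log n\log d/n)$ once $n\gtrsim s\log^2 n\log d$. For $s\le d^{1-\epsilon}$ this is within a factor $\log n$ of the minimax rate. The noise must be independent of the covariates, but may have any serial dependence and any tails.

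# Chapter 1. Introduction

## 1.1 Background

The factor augmented regression model of Fan, Lou and Yu [2023] is

$$X=FB^\top+U,\qquad Y=F\gamma^*+U\beta^*+e,$$

where $\beta^*$ is sparse. Its purpose is to make sparse regression work when the covariates are strongly correlated. Principal components remove the common factors, and the LASSO is applied to what remains. Zou [2023] studies this procedure with serially dependent noise and applies it to the FRED-QD panel of McCracken and Ng [2020].

Both papers assume that the idiosyncratic covariance $\Sigma$ has its smallest eigenvalue bounded away from zero. The data appendix of Zou [2023] shows why this is restrictive. The panel contains manufacturing employment together with durable and nondurable employment, consumption together with its three parts, and many similar groups. Removing factors does not remove such identities. Stock and Watson [2012] delete aggregates by hand before estimating factors. For regression this is not enough, since a response that depends on one aggregate is dense in its components.

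Best subset selection needs no eigenvalue condition, but there is evidence that no efficient method matches it on all designs [Zhang, Wainwright and Jordan, 2014; Gupte, Vafa and Vaikuntanathan, 2024; Lin, Mirrokni and Woodruff, 2026]. The closest positive results are the following.

- Kelner, Koehler, Meka and Rohatgi [2021] use $O(st\log^3d)$ observations when the conditional independence graph is *known* and has treewidth $t$. An identity with $t$ components already forces treewidth at least $t$.
- The same authors [2023, 2024] treat covariances with few outlying eigenvalues. Their 2024 method does not need to know $\Sigma$, but its sample size bound is linear in the number of outliers. A hierarchy can have order $d$ outliers.
- Kelner, Koehler, Meka and Moitra [2020] require the covariates and the response to be jointly walk-summable.
- Yan and Bien [2021] aggregate features along a known tree.

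To our knowledge, no polynomial-time method with $\mathrm{poly}(s,\log d)$ observations was known for an unknown hierarchy, even with no factors and independent bottom-level series.

## 1.2 Contribution

We give such a method, with sample size and error linear in $s$. It is given no graph, ordering or units of measurement. It needs the number $K$ of factors, an upper bound $s$ on the sparsity, an upper bound $\kappa$ on the condition number described below, and a precision parameter $L$.

Theorem 2.1 is deterministic. On any design that is within a factor $\kappa$ of a nested system on sparse vectors, the method selects $O(sL^2)$ variables. They fit *any* response as well as any $s$-sparse coefficient vector, up to an error proportional to $2^{-L}$. Theorem 2.2 derives the statistical guarantee under Assumptions 2.1–2.3.

There are two difficulties. First, a long identity may be useful only when all its terms are selected together, so no search over a bounded number of variables detects it. Second, regressing a series on the others need not reveal its components, because the series may be determined more accurately by the total above it. We overcome the second difficulty with a quadratic penalty built from clusters of nearly collinear series. The penalty neutralizes all but a bounded number of the clusters above a given series, and those can be found by branching.

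The analysis of greedy selection follows Natarajan [1995] and Das and Kempe [2011]. Searching for dependencies among the covariates before regression is an idea of Kelner et al. [2023, 2024]. Shrinking the leading singular values follows Ćevid, Bühlmann and Meinshausen [2020]. Bounded branching and closure under common ancestors are standard tools [Cygan et al., 2015].

## 1.3 Structure

Chapter 2 contains the assumptions, the estimator and the proofs. Chapter 3 gives examples, including one where the LASSO fails and one showing that two identities per series already encode the general problem. Chapter 4 discusses limitations.

## 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|b\|_\Sigma^2=b^\top\Sigma b$, and $|b|_0$ for the number of nonzero entries of $b$. The vector $b_A$ equals $b$ on $A$ and zero elsewhere. The $j$th column of $Z$ is $Z_j$, and $\mathrm{RSS}(A)$ is the residual sum of squares from regressing $y$ on the columns in $A$. Throughout, $d\ge2$. Positive constants $c,C$ depend only on $c_0$ and $\kappa$ below, unless stated otherwise.

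# Chapter 2. Factor Augmented Regression with Nested Identities

With $\varphi^*=\gamma^*-B^\top\beta^*$, the model reads

$$X=FB^\top+U,\qquad Y=X\beta^*+F\varphi^*+e, \tag{2.1}$$

where $X\in\mathbb R^{n\times d}$, $F\in\mathbb R^{n\times K}$ and $|\beta^*|_0\le s\le d$. Only $X$ and $Y$ are observed.

**Definition 2.1.** The covariance matrix of $u\in\mathbb R^d$ is *$\kappa$-hierarchical* if there are a rooted forest on $\{1,\dots,d\}$, coefficients $a_i\ne0$ and weights $w_j\ge0$ such that

$$u_j=\sum_{i\text{ child of }j}a_iu_i+z_j,\qquad \mathrm{diag}(w)\preceq\mathrm{Cov}(z)\preceq\kappa\,\mathrm{diag}(w). \tag{2.2}$$

At a leaf, $z_j$ is the series itself. Elsewhere it is the discrepancy of an identity, including any unpublished components, and $w_j=0$ gives an exact identity. The forest with no edges gives the usual well-conditioned case. A $\kappa$-hierarchical matrix lies between $\Sigma_0$ and $\kappa\Sigma_0$ for some $1$-hierarchical $\Sigma_0$.

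**Assumption 2.1 (Covariates).** The rows of $F$ and $U$ are mutually independent, with laws $N(0,I_K)$ and $N(0,\Sigma)$. The matrix $\Sigma$ is $\kappa_0$-hierarchical and has positive diagonal.

**Assumption 2.2 (Factor Loadings).** Either $K=0$, or for some $c_0\ge1$,

$$\lambda_{\min}(B^\top B)\ge d/c_0,\qquad \|\Sigma\|\le c_0,\qquad BB^\top\preceq c_0d\,\Sigma .$$

**Assumption 2.3 (Noise).** The vector $e$ is independent of $(F,U)$. We write $\sigma_n^2=\|e\|^2/n$.

**Remark 2.1.** The last inequality in Assumption 2.2 requires the common components to respect the identities. It follows from the usual assumptions $\lambda_{\min}(\Sigma)\gtrsim1$ and $\|B\|^2\lesssim d$, but it also allows singular $\Sigma$.

## 2.1 Factor Estimation

Let $\hat P$ be the projection onto the $K$ leading eigenvectors of $XX^\top$. We shrink these directions and set

$$\Psi=I_n-(1-d^{-1/2})\hat P,\qquad Z=\Psi X,\qquad y=\Psi Y. \tag{2.3}$$

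Deleting them completely could annihilate a broad aggregate, which may coincide with a principal component.

**Lemma 2.1.** *Under Assumptions 2.1–2.2, if $n\ge C(K+m\log d)$, then with probability at least $1-Ce^{-cn}$,*

$$cn\|b\|_\Sigma^2\le\|Zb\|^2\le Cn\|b\|_\Sigma^2\quad\text{for all }|b|_0\le m,\qquad \|\Psi F\varphi^*\|^2\le Cn\|\varphi^*\|^2/d .$$

*Here the constants depend only on $c_0$.*

*Proof of Lemma 2.1.* We use standard bounds for Gaussian matrices [Vershynin, 2018, Chapter 4]. Each holds with probability at least $1-Ce^{-cn}$. Let $P_F$ project onto the columns of $F$, and put $\Psi_0=I_n-(1-d^{-1/2})P_F$.

Suppose that $K\ge1$. The singular values of $F$ are of order $\sqrt n$, so the $K$th eigenvalue of $FB^\top BF^\top$ is at least $cnd$. Since $\|B^\top\Sigma B\|\le Cd$, we have $\|UBF^\top\|\le Cn\sqrt d$. Bernstein's inequality and a net of the sphere in $\mathbb R^n$ give

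$$\|UU^\top-\mathrm{tr}(\Sigma)I_n\|\le C(\sqrt{nd}+n).$$

The Davis–Kahan theorem, applied to $XX^\top-\mathrm{tr}(\Sigma)I_n$, yields $\|\hat P-P_F\|\le Cd^{-1/2}$. This bound is trivial for $K=0$.

Both $\Psi$ and $\Psi_0$ dominate $d^{-1/2}I_n$. Hence $\|(\Psi-\Psi_0)a\|\le C\min(\|\Psi a\|,\|\Psi_0a\|)$, and so $\|\Psi a\|\asymp\|\Psi_0a\|$ for every $a\in\mathbb R^n$. Taking $a=F\varphi^*$ proves the second claim. Moreover,

$$\|(I_n-P_F)Ub\|\le\|\Psi_0Xb\|\le\|Ub\|+d^{-1/2}\|FB^\top b\|.$$

The last term is at most $C\sqrt n\|b\|_\Sigma$ by Assumption 2.2. Given $F$, the matrix $(I_n-P_F)U$ is isometric to a sample of $n-K$ rows from $N(0,\Sigma)$. A union bound over at most $d^m$ supports shows that $\|(I_n-P_F)Ub\|$ and $\|Ub\|$ are both of order $\sqrt n\|b\|_\Sigma$. □

Thus, for any integer $\kappa\ge C(c_0)\kappa_0$, the matrix $Z$ satisfies the following condition with high probability.

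**Condition H.** The columns of $Z$ are nonzero, and for some $1$-hierarchical $\Sigma_0$,

$$\|b\|_{\Sigma_0}^2\le\|Zb\|^2\le\kappa\|b\|_{\Sigma_0}^2\qquad\text{whenever }|b|_0\le m. \tag{2.4}$$

## 2.2 Estimation of Regression Parameters

Fix positive integers $s,\kappa,L$, and put

$$k_0=17\kappa^4,\quad k_1=k_0\lceil1+7\log(96\kappa k_0)\rceil,\quad q=2560\kappa^2sL,\quad m=2\cdot10^5\kappa^3sL^2 .$$

### 2.2.1 The Estimator

**Clusters.** Let $\theta(i,j)$ be the sine of the angle between $Z_i$ and $Z_j$. It satisfies the triangle inequality. Choose a maximal set of centers with pairwise distances exceeding $1/(4\kappa^{3/2})$. Assign every index to a center within that distance. The resulting classes are the *clusters*.

**Searching for an identity.** A call $\mathrm{Search}(A,v,h,k,\mathcal D)$ takes the current model $A$, a proposed total $v$, a proposed largest component $h\ne v$, an integer $k\le s$, and a family $\mathcal D$ of deleted clusters. Define

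$$\mathcal P=\Big\{j\ne h:\theta(j,v)^2>\frac1{4\kappa}\Big\}\setminus\bigcup_{H\in\mathcal D}H,\qquad \Gamma(b)=\sum_{\text{clusters }H}\|Zb_{H\cap\mathcal P}\|^2 .$$

Let $\mathcal B(I)$ be the set of vectors supported on $I\cup\{v\}$ with $b_v=1$. Start from $I=(A\cap\mathcal P)\cup\{h\}$. Perform (a) followed by (b) a total of $L$ times, and then perform (a) once more.

(a) Find a minimizer $b$ and the value $\tau$ of

$$\min\{\|Zb\|^2:\ b\in\mathcal B(I),\ \Gamma(b)\le8\kappa\|Z_v\|^2\}.$$

*Flag* every cluster $H$ with $\|Zb_{H\cap\mathcal P}\|\ge\|Z_v\|/(36k_0\sqrt\kappa)$.

(b) Put $\mu=\tau/(16\kappa\|Z_v\|^2)$ and

$$g(I)=\min_{b\in\mathcal B(I)}\{\|Zb\|^2+\mu\Gamma(b)\}.$$

Repeat $40\kappa k$ times: add to $I$ the element of $\mathcal P$, if there is one, that makes $g$ smallest.

The call returns $J=I\cup\{v\}$.

For each $(v,h,k)$ we begin with $\mathcal D=\emptyset$. Whenever a call with $|\mathcal D|<k_1$ flags $H$, we also make the call with $\mathcal D\cup\{H\}$. Step (a) flags at most $8(36k_0\kappa)^2$ clusters, so there are at most $(CL)^{k_1}$ calls for each triple. Ties in the clustering and the search are resolved by a fixed rule depending only on $Z^\top Z$.

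**Selection.** Start with $A=\emptyset$. In each round, consider two kinds of enlargement of $A$.

1. Add one or two arbitrary variables. The *charge* is $1$.
2. Add a set $J$ returned by a call with parameter $k$, and then take $k$ ordinary forward selection steps for $\mathrm{RSS}$. The charge is $k$.

Make the enlargement with the largest decrease in $\mathrm{RSS}$ per unit of charge. Stop once the total charge reaches $q$, and call the final set $\hat A$. Let $\hat\beta$ be a least squares coefficient vector for $y$ on $\hat A$. The fitted values are

$$\hat Y=\hat PY+(I_n-\hat P)X\hat\beta .$$

An enlargement of charge $k$ adds at most $43\kappa kL$ variables, and the total charge is less than $q+s$. Hence $|\hat A|\le43\kappa L(q+s)$. Every vector to which we apply (2.4) has at most $43\kappa L(q+s)+4s\le m$ nonzero entries.

The procedure solves at most $d^3s^3(CL)^{k_1+2}$ least squares problems, some with one convex quadratic constraint. We count these in exact real arithmetic. The time is polynomial for fixed $\kappa$, and for $L=O(\log d)$ the exponent of $d$ does not depend on $\kappa$.

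### 2.2.2 Finding the Identities

Assume Condition H. The sets that the procedure can select are unaffected by rescaling columns. We may therefore rescale so that all $a_i=1$ in the representation of $\Sigma_0$.

Write $i\preceq j$ if $j=i$ or $j$ is an ancestor of $i$. Ancestors and descendants are always meant strictly. Put

$$G_j=\{i:i\preceq j\},\qquad w(E)=\sum_{i\in E}w_i,\qquad V_j=w(G_j).$$

The map $b\mapsto\phi_b=\sum_jb_j\mathbf 1_{G_j}$ is a linear bijection, and

$$N(b)^2:=\|b\|_{\Sigma_0}^2=\sum_iw_i\phi_b(i)^2,\qquad V_j\le\|Z_j\|^2\le\kappa V_j .$$

The part of $G_v$ not covered by descendants in $A$, and its weight, are

$$E_v(A)=G_v\setminus\bigcup_{j\in A,\ j\prec v}G_j,\qquad R_v(A)=w(E_v(A)).$$

Let $\chi_v(A)$ be the vector with entry $1$ at $v$, entries $-1$ at the maximal elements of $\{j\in A:j\prec v\}$, and zeros elsewhere. Then

$$\phi_{\chi_v(A)}=\mathbf 1_{E_v(A)},\qquad N(\chi_v(A))^2=R_v(A).$$

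Let $\theta_0$ be the sine distance for $N$. Then $\theta_0(i,j)^2=1-V_i/V_j$ if $i\preceq j$, and $\theta_0(i,j)=1$ if $i$ and $j$ are incomparable. Since $\theta(i,j)^2=\min_a\|Z_i-aZ_j\|^2/\|Z_i\|^2$, condition (2.4) gives

$$\theta_0^2/\kappa\le\theta^2\le\kappa\theta_0^2. \tag{2.5}$$

**Lemma 2.2.** *(i) Two members of one cluster satisfy $\theta_0^2\le1/(4\kappa^2)$. In particular they are comparable, and the smaller of their values $V$ is at least $3/4$ of the larger.*

*(ii) A chain whose values $V$ lie in an interval $[a,4a/3]$ meets at most $k_0$ clusters.*

*Proof of Lemma 2.2.* Within a cluster $\theta^2\le1/(4\kappa^3)$, so (2.5) gives (i).

For (ii), let $p$ be the top of the chain. By (i), each relevant center is comparable with $p$ and has $V\in[3a/4,16a/9]$. Two incomparable centers would both lie below $p$, which would force $V_p\ge3a/2$. So the centers form a chain.

Distinct centers satisfy $\theta_0^2>1/(16\kappa^4)$ by (2.5). Successive values of $\log V$ along this chain therefore differ by more than $1/(16\kappa^4)$. Their range is at most $\log(64/27)<1$, so there are at most $1+16\kappa^4\le k_0$ centers. □

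Now fix a node $v$ with children, and let $h$ be a child with the largest value of $V$. Let $\mathcal P_0$ be the pool $\mathcal P$ for $\mathcal D=\emptyset$. List as $H_1,H_2,\dots$ the clusters that contain an ancestor of $v$ belonging to $\mathcal P_0$. Let $p_l$ be the lowest such ancestor in $H_l$, and order the list so that $p_1\prec p_2\prec\cdots$. Put $\mathcal D^*=\{H_l:l\le k_1\}$.

The next lemma shows that only the clusters in $\mathcal D^*$ can mislead the search.

**Lemma 2.3.** *Consider a call with $\mathcal D\subseteq\mathcal D^*$.*

*(i) Every descendant of $v$ outside $\mathcal P$ belongs to $G_h$.*

*(ii) If step (a) flags no member of $\mathcal D^*$, then $R_v(I)\le4\tau$.*

*Proof of Lemma 2.3.* Suppose that a descendant $j$ shares a cluster with an ancestor $p$. Then $\theta_0(j,v)^2\le\theta_0(j,p)^2\le1/(4\kappa^2)$, so $j\notin\mathcal P_0$ by (2.5). Also $v\notin\mathcal P_0$. Thus

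$$H_l\cap\mathcal P_0\cap G_v=\emptyset\quad\text{for every }l. \tag{2.6}$$

A descendant $j\ne h$ outside $\mathcal P$ is therefore outside $\mathcal P_0$, and (2.5) gives $V_j\ge3V_v/4$. The child of $v$ whose subtree contains $j$ must then be $h$. This proves (i).

For (ii), let $b$ be the minimizer in step (a). Put $b^l=b_{H_l\cap\mathcal P}$, and let $t_l$ be the sum of the entries of $b^l$ at ancestors of $v$. Then

$$\phi_b(v)=1+\sum_lt_l .$$

By (2.6), $\phi_{b^l}=t_l$ on $G_v$. If $l>k_0$, Lemma 2.2(ii) gives $V_{p_l}>\frac43V_{p_{l-k_0}}$, so every $j\in H_l$ has $V_j>V_{p_{l-k_0}}$. For such $j$, the set $G_j$ meets $G_{p_{l-k_0}}$ only if $j$ is an ancestor of $p_{l-k_0}$. Hence $\phi_{b^l}=t_l$ on all of $G_{p_{l-k_0}}$.

Consequently $|t_l|\le\|Zb^l\|W_l^{-1/2}$, where $W_l=V_v$ for $l\le k_0$ and $W_l=V_{p_{l-k_0}}$ otherwise. For integers $i\ge1$ and $l>ik_0$ we have $W_l\ge(4/3)^{i-1}V_v$. Since $\sum_{i\ge0}(3/4)^{i/2}<8$, the definition of $k_1$ gives

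$$\sum_lW_l^{-1/2}\le\frac{9k_0}{\sqrt{V_v}},\qquad \sum_{l>k_1}W_l^{-1/2}\le\frac1{12\kappa\sqrt{V_v}} .$$

For $l\le k_1$, the absence of a flag implies $\|Zb^l\|\le\sqrt{V_v}/(36k_0)$. For every $l$, the constraint on $\Gamma$ implies $\|Zb^l\|\le3\kappa\sqrt{V_v}$. Hence $\sum_l|t_l|\le\frac14+\frac14$, and $\phi_b(v)\ge\frac12$.

Finally, $\phi_b$ equals $\phi_b(v)$ throughout $E_v(I)$. Therefore $\tau\ge N(b)^2\ge R_v(I)/4$. □

**Lemma 2.4.** *Let $A$ be the current model, and let $\mathcal C$ be a set of $k$ children of $v$, with $1\le k\le s$. Some call with parameters $(v,h,k)$ returns a set $J$ such that*

$$R_v(A\cup J)\le64\kappa R_v(A\cup\mathcal C)+4\kappa2^{-L}R_v(A). \tag{2.7}$$

*Proof of Lemma 2.4.* Among the calls made with $\mathcal D\subseteq\mathcal D^*$, take one with $|\mathcal D|$ largest. Deleted clusters cannot be flagged. A flag on any other member of $\mathcal D^*$ would generate a call with a larger family. So no member of $\mathcal D^*$ is flagged, and $R_v(I)\le4\tau$ at every step (a).

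Put $R^*=R_v(A\cup\mathcal C)$. By Lemma 2.3(i), $\mathcal C\setminus\{h\}\subseteq\mathcal P$, and throughout the call

$$R_v(I)\le R_v(A),\qquad R_v(I\cup\mathcal C)\le R^* .$$

For any set $I'$, the entries $-1$ of $\chi_v(I')$ lie at incomparable nodes, and hence in distinct clusters. Since $v\notin\mathcal P$,

$$\Gamma(\chi_v(I'))\le\kappa V_v\le\kappa\|Z_v\|^2. \tag{2.8}$$

In particular $\chi_v(I)$ is feasible in step (a), so the initial value of $\tau$ is at most $\kappa R_v(A)$.

We claim that step (b) at least halves $\tau$ whenever $\tau>16\kappa R^*$. Write $\|b\|_\mu^2=\|Zb\|^2+\mu\Gamma(b)$, with inner product $\langle\cdot,\cdot\rangle_\mu$. Consider a moment during step (b) when $g=g(I)>\tau/2$, and let $b$ attain $g$. The normal equations give $\langle b,\chi_v(I)\rangle_\mu=g$. By (2.8),

$$\|\chi_v(I\cup\mathcal C)\|_\mu^2\le\kappa R^*+\tau/16\le\tau/8\le g/4 .$$

Since $\chi_v(I)-\chi_v(I\cup\mathcal C)=\sum_{j\in\mathcal C\setminus I}\chi_j(I)$, it follows that

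$$\sum_{j\in\mathcal C\setminus I}\langle b,\chi_j(I)\rangle_\mu\ge g/2. \tag{2.9}$$

The sets $E_j(I)$ in this sum are disjoint subsets of $E_v(I)$. Separating the entry at $j$ from the others, the argument for (2.8) gives $\Gamma(\chi_j(I))\le4\kappa V_j$. Therefore

$$\sum_{j\in\mathcal C\setminus I}\|\chi_j(I)\|_\mu^2\le\kappa R_v(I)+4\kappa\mu V_v\le5\kappa\tau. \tag{2.10}$$

By (2.9), (2.10) and the Cauchy–Schwarz inequality, some $j\in\mathcal C\setminus I$ satisfies

$$\frac{\langle b,\chi_j(I)\rangle_\mu^2}{\|\chi_j(I)\|_\mu^2}\ge\frac{g^2}{20\kappa k\tau}.$$

This $j$ belongs to $\mathcal P$, and $b-a\chi_j(I)\in\mathcal B(I\cup\{j\})$ for every real $a$. The next addition thus decreases $g$ by at least $g^2/(20\kappa k\tau)$. It therefore increases $1/g$ by at least $1/(20\kappa k\tau)$.

After $40\kappa k$ additions we must have $g\le\tau/2$. The minimizer then satisfies $\|Zb\|^2\le\tau/2$ and $\Gamma(b)\le\tau/(2\mu)=8\kappa\|Z_v\|^2$. It is feasible in the next step (a), which proves the claim.

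Hence either $\tau\le16\kappa R^*$ at some step (a), or the last value of $\tau$ is at most $2^{-L}\kappa R_v(A)$. Since $R_v(I)\le4\tau$ and $I$ only grows, (2.7) follows. □

### 2.2.3 Estimation Error

Fix any $y\in\mathbb R^n$ and any $\beta$ with support $S$ of size at most $s$. Put $M=\sum_j|\beta_j|\|Z_j\|$.

**Lemma 2.5.** *Assume Condition H. Let $A$ be the model at the start of a round, and let $\pi$ be the largest available decrease in $\mathrm{RSS}$ per unit of charge. Then*

$$\mathrm{RSS}(A)-\|y-Z\beta\|^2\le2560\kappa^2s\pi+s2^{-L}M^2 .$$

*Proof of Lemma 2.5.* Let $\beta^A$ be a least squares coefficient vector on $A$. Put $r=y-Z\beta^A$ and $\Delta=\beta-\beta^A$. The left side equals

$$2\langle r,Z\Delta\rangle-\|Z\Delta\|^2. \tag{2.11}$$

Let $\beta'$ minimize $N(\beta-\beta')$ among vectors supported on $A$, and put $\Delta'=\beta-\beta'$. Then

$$\langle r,Z\Delta\rangle=\langle r,Z\Delta'\rangle,\qquad N(\Delta')\le\|Z\Delta\|,\qquad N(\beta')\le N(\beta)\le M .$$

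*Step 1: decomposition of $\Delta'$.* For each node $v$, let $\mathcal C_v$ be the set of its children whose subtrees meet $S$. Put

$$T=S\cup\{v:|\mathcal C_v|\ge2\},\qquad T'=T\cup\bigcup_{v\in T}\mathcal C_v,\qquad A'=A\cup T'.$$

A forest with at most $s$ leaves has fewer than $s$ branching nodes, so $|T|\le2s$. Map each element of $\bigcup_{v\in T}\mathcal C_v$ to the highest node of $T$ in its subtree. This map is injective, so $\sum_{v\in T}|\mathcal C_v|\le2s$ and $|T'|\le4s$.

The function $\phi_{\Delta'}$ is constant on each of the disjoint sets $E_v(A')$, $v\in A'$, and vanishes outside their union. With $\alpha_v=\phi_{\Delta'}(v)$, we get

$$\Delta'=\sum_{v\in A'}\alpha_v\chi_v(A'),\qquad N(\Delta')^2=\sum_{v\in A'}\alpha_v^2R_v(A'). \tag{2.12}$$

Terms supported on $A$ contribute nothing to $\langle r,Z\Delta'\rangle$. Each node of $T'$ occurs in at most two terms, so at most $8s$ terms remain.

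*Step 2: terms with at most two new variables.* Suppose that $v\notin T$. At most one of the entries $-1$ of $\chi_v(A')$ lies in $T'$. Indeed, the lowest common ancestor of two such nodes would lie in $T$ and strictly below $v$, contradicting their maximality. If instead $v\in T$ and $\mathcal C_v=\emptyset$, none of these entries lies in $T'$.

In both cases $\chi_v(A')$ uses at most two variables outside $A$. Enlargements of the first kind therefore give

$$|\langle r,Z\chi_v(A')\rangle|\le\sqrt{\pi\kappa R_v(A')}. \tag{2.13}$$

*Step 3: the remaining terms.* Let $v\in T$ with $k=|\mathcal C_v|\ge1$, and note that $k\le s$. Every descendant of $v$ in $T'$ lies in the subtree of a member of $\mathcal C_v$. Hence $\chi_v(A')=\chi_v(A\cup\mathcal C_v)$. Lemma 2.4 provides a set $J\ni v$ with

$$R_v(A\cup J)\le\omega_v:=64\kappa R_v(A')+4\kappa2^{-L}R_v(A).$$

Let $J'=J\cap\bigcup_{j\in\mathcal C_v}G_j$. Comparing the corresponding indicator functions shows that

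$$\chi_v(A')=\chi_v(A\cup J')-\sum_{j\in\mathcal C_v\setminus(A\cup J)}\chi_j(A\cup J). \tag{2.14}$$

The enlargement associated with $J$ decreases $\mathrm{RSS}$ by at most $\pi k$. So one of its $k$ forward steps decreases $\mathrm{RSS}$ by at most $\pi$. Let $r'$ be the residual just before that step. Then $\|r-r'\|^2\le\pi k$.

The first vector on the right of (2.14) is supported on $A\cup J$, so its image under $Z$ is orthogonal to $r'$. Each of the others needs only one variable outside $A\cup J$, which gives

$$|\langle r',Z\chi_j(A\cup J)\rangle|\le\sqrt{\pi\kappa R_j(A\cup J)} .$$

These weights $R_j(A\cup J)$ sum to at most $R_v(A\cup J)$. Splitting $r=(r-r')+r'$, we obtain

$$|\langle r,Z\chi_v(A')\rangle|\le\sqrt{\pi k\kappa R_v(A')}+\sqrt{\pi k\kappa\omega_v}\le2\sqrt{\pi k\kappa\omega_v}. \tag{2.15}$$

*Step 4: summation.* We have $|\phi_\beta(v)|\sqrt{V_v}\le\sum_{j\succeq v}|\beta_j|\sqrt{V_j}\le M$. Also $\phi_{\beta'}$ is constant on $E_v(A)$, so $\phi_{\beta'}(v)^2R_v(A)\le N(\beta')^2\le M^2$. Hence $\alpha_v^2R_v(A)\le4M^2$.

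The charges used in Steps 2 and 3 sum to at most $8s+2s$. By (2.12), (2.13), (2.15) and the Cauchy–Schwarz inequality,

$$\langle r,Z\Delta\rangle\le2\sqrt{10s\pi\kappa}\,\Big(64\kappa N(\Delta')^2+32\kappa s2^{-L}M^2\Big)^{1/2}\le\sqrt{2560\kappa^2s\pi}\,\Big(\|Z\Delta\|^2+s2^{-L}M^2\Big)^{1/2}.$$

Insert this bound in (2.11) and use $2ab\le a^2+b^2$. □

We can now state the two main results.

**Theorem 2.1.** *Assume Condition H. For every $y\in\mathbb R^n$, the estimator has at most $C\kappa^3sL^2$ nonzero entries, with $C$ absolute, and*

$$\|y-Z\hat\beta\|^2\le\inf_{|\beta|_0\le s}\Big\{\|y-Z\beta\|^2+2^{-L}s\Big(\sum_j|\beta_j|\|Z_j\|\Big)^2\Big\}+2^{-L}\|y\|^2 .$$

*Proof of Theorem 2.1.* The size bound was shown in Section 2.2.1. Fix $\beta$ and put

$$\mathcal E=\mathrm{RSS}(A)-\|y-Z\beta\|^2-s2^{-L}M^2 .$$

This quantity never increases, and initially it is at most $\|y\|^2$. While it is positive, Lemma 2.5 shows that a round of charge $k$ multiplies it by at most $1-k/(2560\kappa^2s)$. The total charge is at least $q$, so at the end $\mathcal E\le e^{-L}\|y\|^2$. □

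With exact identities $\beta^*$ need not be identifiable, so we measure its error in $\|\cdot\|_\Sigma$. This is equivalent to the Euclidean norm when the eigenvalues of $\Sigma$ are bounded above and below. Let $M_*=\sum_j|\beta_j^*|\Sigma_{jj}^{1/2}$.

**Theorem 2.2.** *Let Assumptions 2.1–2.3 hold. Take $\kappa\ge C(c_0)\kappa_0$ and $L\ge\log_2n$, and suppose that $n\ge C(K+sL^2\log d)$. Then, with probability at least $1-Cd^{-s}$,*

$$\|\hat\beta-\beta^*\|_\Sigma^2+\frac1n\|\hat Y-F\gamma^*-U\beta^*\|^2\le C\Big\{\sigma_n^2\,\frac{sL(L+\log d)+K}{n}+\frac{\|\varphi^*\|^2}{d}+2^{-L}sM_*^2\Big\}.$$

*The constants depend only on $c_0$ and $\kappa$.*

*Proof of Theorem 2.2.* Let $\mathcal F$ be the family of all sets that the procedure can output for the given $Z$, as $y$ varies. It depends only on $Z^\top Z$ if we enlarge it by allowing arbitrary choices of enlargements and forward steps, which we do.

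A round of charge $k$ is specified by one of at most $d^2s(CL)^{k_1}$ candidates and at most $k$ further indices. It therefore has at most $\{d^4(CL)^{k_1}\}^k$ outcomes. There are at most $2^{q+s}$ sequences of charges. Hence

$$\log|\mathcal F|\le CsL(L+\log d).$$

For $A\in\mathcal F$, let $\Pi_A$ project onto the span of the range of $\hat P$ and the columns of $X$ in $A\cup\mathrm{supp}(\beta^*)$. Its rank is at most $K+m$.

Replace $X$ by $OX$, where $O$ is an independent uniformly distributed orthogonal matrix. This preserves the joint law of $(X,e)$. It leaves $Z^\top Z$ and $\mathcal F$ unchanged, and it replaces $\Pi_A$ by $O\Pi_AO^\top$. Thus $\max_A\|\Pi_Ae\|$ has the same joint law with $\|e\|$ as

$$\|e\|\max_A\|\Pi_A\zeta\|/\|\zeta\|,$$

where $\zeta\sim N(0,I_n)$ is independent of $(X,e)$. Chi-square tail bounds and a union bound give, with probability at least $1-Cd^{-s}$,

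$$\max_{A\in\mathcal F}\|\Pi_Ae\|^2\le C\sigma_n^2\{sL(L+\log d)+K\}. \tag{2.16}$$

Work on this event and that of Lemma 2.1. Write $y=Z\beta^*+\xi$, where $\xi=\Psi F\varphi^*+\Psi e$, and put $\Delta=\hat\beta-\beta^*$. Lemma 2.1 gives $\sum_j|\beta^*_j|\|Z_j\|\le C\sqrt nM_*$. Theorem 2.1 therefore yields

$$\|Z\Delta\|^2\le2\langle\xi,Z\Delta\rangle+Cn2^{-L}\big(sM_*^2+\|\varphi^*\|^2/d+\sigma_n^2\big).$$

The vector $\Psi Z\Delta$ lies in the range of $\Pi_{\hat A}$, and $\|\Psi\|\le1$. Hence

$$|\langle\xi,Z\Delta\rangle|\le\big(\|\Psi F\varphi^*\|+\|\Pi_{\hat A}e\|\big)\|Z\Delta\| .$$

Using (2.16), Lemma 2.1 and $2^{-L}\le1/n$, we conclude that $\|Z\Delta\|^2/n$ obeys the stated bound. Since $|\Delta|_0\le m$, so does $\|\Delta\|_\Sigma^2$.

Finally,

$$\hat Y-F\gamma^*-U\beta^*=\hat Pe+(I_n-\hat P)X\Delta-(I_n-\hat P)F\varphi^* .$$

The norms of these three terms are at most $\|\Pi_{\hat A}e\|$, $\|Z\Delta\|$ and $\|\Psi F\varphi^*\|$, respectively. □

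**Remark 2.2 (Rate).** Suppose that $d\ge n$, $\|\varphi^*\|\lesssim\sigma_n$, and $M_*\le n^a\sigma_n$ for a fixed $a\ge0$. Take $L=\lceil(2a+1)\log_2n\rceil$. Once $n\gtrsim K+s\log^2n\log d$, the bound is of order

$$\sigma_n^2\,\frac{s\log n\log d+K}{n}.$$

The submodel with $K=0$, $\Sigma=I_d$ and Gaussian white noise has minimax risk of order $\sigma^2s\log(d/s)/n$ [Raskutti, Wainwright and Yu, 2011]. For fixed $K$ and $s\le d^{1-\epsilon}$, unknown identities and arbitrary noise dependence therefore cost at most a factor $\log n$ together.

# Chapter 3. Examples

## 3.1 A Panel with Many Exact Identities

Take a complete $p$-ary tree of any depth, with any $p\ge2$. Each leaf is one common factor plus an independent standard normal variable. Each other node is the average of its children.

Write $x=\mathsf A(\mathbf 1f+z)$, where $\mathsf A$ is the averaging matrix. The nodes at height $l$ contribute $p^{-l}$ times a projection to $\mathsf A^\top\mathsf A$, so $\|\Sigma\|\le2$. Moreover $B=\mathsf A\mathbf 1=\mathbf 1$, so $B^\top B=d$ and $BB^\top\preceq d\,\mathsf A\mathsf A^\top=d\Sigma$. Assumptions 2.1–2.2 hold with $\kappa_0=1$ and $c_0=2$, although $\Sigma$ has $(d-1)/p$ zero eigenvalues.

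## 3.2 Failure of the LASSO

Let $K=0$ and $2\le s\le n$. Form $4n+1$ independent blocks of $s$ series, each distributed as

$$u_1=s^{-1/2}\,(z_1/n+z_2+\dots+z_s),\qquad u_j=z_j\quad(2\le j\le s),$$

with independent standard normal $z_j$. Let the response be the variable $z_1$ of the first block plus standard normal white noise. Then $\beta^*$ is $s$-sparse and $M_*\le2n^2$. Theorem 2.2 gives error $O(s\log^2n/n)$ for $s\le cn/\log^3n$.

**Proposition 3.1.** *With probability tending to one, every LASSO solution $\tilde\beta$, for every $\lambda>0$, satisfies $\|\tilde\beta-\beta^*\|_\Sigma^2\ge1-o(1)$.*

*Proof of Proposition 3.1.* Take the series $u_2$ from each of the other $4n$ blocks. With probability tending to one, this $n\times4n$ matrix has smallest singular value at least $\sqrt n/2$, and $\|Y\|\le2\sqrt n$. Some $b$ supported on these columns then satisfies $Xb=Y$ and $|b|_1\le8\sqrt n$.

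Comparing objective values gives $|\tilde\beta|_1\le8\sqrt n$. The coefficient of $z_1$ in $u^\top\tilde\beta$ is therefore at most $8/\sqrt n$ in absolute value, whereas it equals $1$ in $u^\top\beta^*$. □

In this example, any set omitting one member of the first block explains at most $n^{-2}$ of the population variance of the response. This is why the estimator looks for identities among the covariates before testing them against the response.

## 3.3 Two Identities per Series

Suppose that Definition 2.1 allowed acyclic systems in which each series is a component of up to *two* equations. Then sparse regression with any known covariance would be a special case, even for $\kappa=1$.

To see this, write $x=Wz$ with $W$ known and invertible and $z$ standard normal. Append the series

$$z_i^{(1)}=z_i,\qquad z_i^{(j+1)}=z_i^{(j)}\quad(1\le j<d),$$

all of which can be computed from $x$. Then $x_j=\sum_iW_{ji}z_i^{(j)}$, and each series is a component of at most two equations. The enlarged panel has $d^2+d$ series and the same sparse coefficient vector. Any linear predictor based on it is a linear predictor based on $x$.

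An extension of Theorem 2.2 to two identities per series would therefore solve the general problem, for which Gupte, Vafa and Vaikuntanathan [2024] give evidence of hardness.

# Chapter 4. Conclusion and Discussion

Under Assumptions 2.1–2.3, factor augmented regression remains efficiently estimable at a nearly optimal rate when the panel contains an unknown hierarchy of totals and components. No lower bound on the eigenvalues of $\Sigma$ is needed.

The result has limitations.

- Theorem 2.2 assumes Gaussian covariates that are independent over time and independent of the noise. Theorem 2.1 makes no distributional assumption.
- The constants are large, and the time contains a factor $(CL)^{O(\kappa^4\log(2\kappa))}$. We make no claim about numerical performance.
- The full FRED-QD panel contains overlapping classifications and spreads. Only its nested parts have the form (2.2).

It remains open whether the extra logarithms can be removed, and whether the time can be made polynomial in $\kappa$.
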